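# Near-Optimal Communication and Local Computation in Zeroth-Order Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Kim, and Yousefian model heterogeneous federated learning as a bilevel problem with a nonsmooth, nonconvex implicit objective. In dimension $n$, their method reduces the expected squared gradient norm of the $\eta$-smoothed objective to $\epsilon$ in $\mathcal O(n^4\eta^{-4}\epsilon^{-2})$ rounds, with $\mathcal O(n^6\eta^{-6}\epsilon^{-3})$ local steps per client. For the same assumptions and criterion, we obtain $\tilde{\mathcal O}(n^{1/2}\eta^{-1}\epsilon^{-1/2})$ rounds and $\tilde{\mathcal O}(m^{-1}\eta^{-3}(n^{5/2}\epsilon^{-3/2}+n^2\epsilon^{-2}))$ expected local steps for each of $m$ clients. The method reweights one batch of debiased client responses to estimate the smoothed gradient throughout a ball. We also prove that the round bound and both terms of the local bound are optimal up to logarithmic factors. The lower bounds cover all randomized protocols that use fresh samples and a number of oracle calls subexponential in $n$, provided the smoothness constant of the server's loss may be polynomially large.

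## I. Introduction

Clients in federated learning (FL) often have different data and need different models. Qiu, Kim, and Yousefian [1] let each of $m$ clients keep a constrained personal model. The server fits a global model to its own data and pays a penalty for disagreeing with the clients:

$$
\begin{aligned}
&\min_{x\in\mathbb R^n}\ f_1(x)+\frac1m\sum_{i=1}^m f_2(x,y_i(x))\\
&\text{ s.t. }\ y_i(x)=\arg\min_{y\in Y_i(x)}h_i(x,y),\quad i\in[m].
\end{aligned}\tag{1}
$$

Here $f_1(x)=\mathbb E[\tilde f_1(x,\xi)]$ and $h_i(x,y)=\mathbb E[\tilde h_i(x,y,\zeta_i)]$. Put $F_i(x)=f_2(x,y_i(x))$ and $F=\frac1m\sum_iF_i$. These functions may be nonsmooth and nonconvex, and evaluating one requires solving a stochastic program. For $\eta>0$, let $F^\eta(x)=\mathbb E[F(x+\eta u)]$ with $u$ uniform in the unit ball, and let $f^\eta=f_1+F^\eta$. The goal is a point with

$$
\mathbb E\|\nabla f^\eta(x_{\rm out})\|^2\le\epsilon.\tag{2}
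$$

The main theorem of [1] bounds the communication rounds and local steps that their method, ZO-HFL, needs for (2).

ZO-HFL builds on the implicit smoothing schemes of [2], [3]. The federated methods of [3] use $\mathcal O(\epsilon^{-3/2})$ upper-level rounds. The closest later work we know is [4], which treats networks of agents with stochastic variational inequalities at the lower level. For single-level problems, variance reduction attains (2) with $\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-3/2})$ function values [5]. The weaker Goldstein criterion needs $\mathcal O(n\eta^{-1}\epsilon^{-3/2})$ values [6], and this is matched by lower bounds in certain regimes [7], [8]. These single-level methods evaluate one unbiased Lipschitz sample function at several points, an oracle that (1) does not supply. This leaves the question: *How many rounds and how many local steps does (2) require?*

Our contributions are the following. (i) We give a reweighted method, **RW-HFL**, that improves both bounds of [1] in each of $n$, $\eta$, and $\epsilon$, and gains a factor $m$ in local work (Theorem 1). (ii) We prove matching lower bounds (Theorem 2). (iii) Together, these results show that the optimal local work has two regimes, which meet at $\epsilon\asymp1/n$. The table takes $\eta\le1$ and omits logarithms and the other problem constants.

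| Result | Rounds | Local steps per client |
|---|---|---|
| ZO-HFL [1] | $n^4\eta^{-4}\epsilon^{-2}$ | $n^6\eta^{-6}\epsilon^{-3}$ |
| [4], network model | $n^{3/2}\eta^{-4/3}\epsilon^{-2}$ | $n^{7/2}\eta^{-10/3}\epsilon^{-4}$ |
| Theorems 1 and 2 | $n^{1/2}\eta^{-1}\epsilon^{-1/2}$ | $m^{-1}\eta^{-3}(n^{5/2}\epsilon^{-3/2}+n^2\epsilon^{-2})$ |

Several ingredients come from earlier work. Reusing samples throughout a ball by reweighting was developed for Gaussian smoothing in parallel convex optimization [9], [10]. It does not apply directly here, because uniform measures on distinct spheres are mutually singular. Our debiasing step is randomized multilevel Monte Carlo [11], applied to stochastic gradient iterates as in [12]. The lower bounds use a hidden descending path [13], [14], random hidden directions [15], and a chain split between two parties [16]. Charging a direction-estimation cost at every stage appears in [7], [8], and [8] also uses gates and a well with a moving center. What we add is the shell estimator, its uniform analysis, and a construction showing that its extra cost is unavoidable.

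**Notation.** The norm is Euclidean, and $\mathbb B$ and $\mathbb S$ are the unit ball and sphere of $\mathbb R^n$. We write $a_+=\max\{a,0\}$, and $[a]_B$ for the projection of $a$ onto $[-B,B]$. A differentiable $f$ is $L_1$-smooth if $f(x')\le f(x)+\nabla f(x)^\top(x'-x)+\frac{L_1}2\|x'-x\|^2$ for all $x,x'$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\tilde{\mathcal O}$ hides polylogarithmic factors.

## II. Assumption and Algorithm Outline

**Assumption 1.** Let $n\ge2$, and let the following hold for all $i\in[m]$ and $x\in\mathbb R^n$.

(i) $F_i$ is $L$-Lipschitz, and $f_2(x,\cdot)$ is $L_y$-Lipschitz.

(ii) $h_i(x,\cdot)$ is $L_{h_i}$-smooth and $\mu_i$-strongly convex. Its sampled gradient is unbiased with variance at most $\sigma_i^2$.

(iii) $f_1$ is $L_1$-smooth. Its sampled gradient is unbiased with variance at most $\sigma^2$.

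(iv) $Y_i(x)$ is nonempty, closed, and convex.

(v) $f^\eta(x_0)-\inf f^\eta\le\Delta$, and each local run at $x$ starts within distance $D_0$ of $y_i(x)$.

**Remark 1.** Parts (i)–(iv) are contained in [1, Assumption 1]. Both conditions in (v) are used in the proof of [1, Theorem 1]. No similarity between clients is assumed.

We summarize the lower-level noise by a number $s$ with

$$
s\ge\max\Big\{L_yD,\ \frac{L\eta}{\sqrt n}\Big\},\qquad D^2\triangleq\max_i\frac{\max\{8\sigma_i^2,\,4L_{h_i}^2D_0^2\}}{\mu_i^2}.
$$

Replacing $x$ by $\eta x$ and dividing $f_1$ and $f_2$ by $L\eta$ reduces the problem to $\eta=L=1$. The other parameters change as

$$
(\epsilon,\Delta,s,L_1,\sigma)\mapsto\Big(\frac{\epsilon}{L^2},\frac{\Delta}{L\eta},\frac{s}{L\eta},\frac{L_1\eta}{L},\frac{\sigma}{L}\Big).\tag{3}
$$

The algorithms and proofs use these normalized units, with $\tau\triangleq\sqrt\epsilon\le1$. The two theorems are stated in the original units.

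The gradient $\nabla F^\eta(x)$ is an integral over the unit sphere around $x$. We thicken this sphere into a thin shell. If $x$ is near an anchor $\hat x$, nearly all of that shell lies in a somewhat thicker shell around $\hat x$. Samples from the thicker shell can therefore serve every nearby $x$.

For $\delta\in(0,\frac1{16}]$ and $\vartheta\in(0,1)$, set

$$
w=\frac{\delta}{\sqrt n},\quad W=w+\frac1{4n},\quad A=\frac Ww,\quad B=\frac1{\delta\sqrt n},\quad \rho=\frac1{\sqrt{512\,n\ln(n/\delta)}},
$$

$$
J=\Big\lceil2\log_2\frac1\delta\Big\rceil,\quad H=\lceil14Jns^2\rceil,\quad \Lambda=n\ln\frac{15n^2}{\delta^4}+\ln\frac2\vartheta,\quad N=\Big\lceil\frac{A\Lambda}{\delta^2}\Big\rceil.
$$

Define the density $\phi(r)=w^{-1}(1-|r-1|/w)_+$, the cutoff $\chi(a)=\min\{1,(2-8n|a|)_+\}$, and the weight

$$
\omega(x,z)=2W\phi(r)\,\chi(\hat r-r)\,(\hat r/r)^{n-1},\qquad r=\|z-x\|,\quad \hat r=\|z-\hat x\|.
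$$

A *round at $\hat x$* consists of $N$ independent copies of the following experiment, run in parallel. The server draws $i\in[m]$, $\varrho\in[1-W,1+W]$, and $v,v'\in\mathbb S$, independently and uniformly. It sends $z=\hat x+\varrho v$ and $z'=\hat x+v'$ to client $i$. Two independent calls to Algorithm 2 then give $Z=\hat F_i(z)-\hat F_i(z')$. The round produces the vector field

$$
\hat g(x)=\frac nN\sum_{j=1}^N\omega(x,z_j)\,[Z_j]_B\,\frac{z_j-x}{\|z_j-x\|}.\tag{4}
$$

With $C_1\ge1$ the constant of Proposition 2, Algorithm 1 uses

$$
\delta=\frac{\tau}{16C_1},\quad \bar L=L_1+\sqrt n,\quad \gamma=\frac{\tau}{8\bar L},\quad S=\Big\lfloor\frac{32\bar L\Delta}{\tau^2}\Big\rfloor+1,\quad \vartheta=\frac1{2S^3}.
$$

**Algorithm 1 (RW-HFL).** Start at $x=x_0$. Repeat the following steps $S$ times, and return the last $x$ if step 3 never returns.

1. If no round has been run, or if $\|x-\hat x\|>\rho$, set $\hat x=x$ and run a round at $\hat x$.
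2. From fresh server samples, compute an estimate $g_1$ of $\nabla f_1(x)$ by Lemma 2(ii), with accuracy $\tau/16$ and failure probability $\vartheta$.
3. Set $g=g_1+\hat g(x)$. If $\|g\|\le\tau/2$, return $x$.
4. Replace $x$ by $x-\gamma g/\|g\|$.

**Algorithm 2 (Client $i$'s debiased response at $z$).**

1. Draw $\ell$ with $\mathbb P(\ell=j)=2^{-j}$ for $1\le j\le J$ and $\mathbb P(\ell=0)=2^{-J}$.
2. Using fresh samples and $\gamma_t=2/[\mu_i(t+4L_{h_i}^2/\mu_i^2)]$, run $2^\ell H$ steps of
$$y_{t+1}=\Pi_{Y_i(z)}[y_t-\gamma_t\nabla_y\tilde h_i(z,y_t,\zeta_t)].$$
3. With $\Phi_j=f_2(z,y_{2^jH})$, upload the at most three iterates that the server needs to form
$$\hat F_i(z)=\Phi_0+\mathbf 1_{\{\ell\ge1\}}2^\ell(\Phi_\ell-\Phi_{\ell-1}).$$

## III. Convergence Analysis

We first record the known results that we use. Standard facts about the sphere are collected in Lemma 8 in the appendix.

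**Lemma 1** ([1, Proposition 1(i)]). The iteration in Algorithm 2 satisfies $\mathbb E\|y_t-y_i(z)\|^2\le D^2/t$ for all $t\ge1$.

**Lemma 2.** (i) (Bernstein's inequality [17, Theorem 2.10].) Let $X_1,\dots,X_N$ be i.i.d. with $\mathbb E|X_1|^k\le\frac{k!}2ab^{k-2}$ for all integers $k\ge2$, and let $\Lambda>0$. With probability at least $1-2e^{-\Lambda}$, their average is within $\sqrt{2a\Lambda/N}+b\Lambda/N$ of its mean.

(ii) (Median of means [18].) Consider i.i.d. vectors with variance at most $\sigma^2$. The geometric median of $\mathcal O(\ln(e/\vartheta))$ independent averages, each of $\mathcal O(1+\sigma^2/a^2)$ vectors, is within $a$ of the mean with probability at least $1-\vartheta$.

The next result shows that a logarithmic overhead removes most of the lower-level bias.

**Proposition 1.** Algorithm 2 takes at most $(J+1)H$ steps in expectation, and

$$
|\mathbb E\hat F_i(z)-F_i(z)|\le\delta/\sqrt n,\qquad \mathbb E(\hat F_i(z)-F_i(z))^2\le1/n.
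$$

*Proof.* The expected number of steps is $H(J+2^{-J})$. Lemma 1 gives $\mathbb E(\Phi_j-F_i(z))^2\le s^22^{-j}/H$. Averaging over $\ell$ telescopes to $\mathbb E\hat F_i(z)=\mathbb E\Phi_J$, which proves the bias bound. Since $\mathbb E(\Phi_j-\Phi_{j-1})^2\le6s^22^{-j}/H$, we also have

$$
\mathbb E(\hat F_i(z)-F_i(z))^2\le\frac{2s^2}H+2\sum_{j=1}^J2^j\,\mathbb E(\Phi_j-\Phi_{j-1})^2\le\frac{14Js^2}{H}\le\frac1n.\qquad∎
$$

Now fix an anchor $\hat x$. Let $M_i=\mathbb EF_i(\hat x+v')$ and $M=\frac1m\sum_iM_i$, and let $V(z)=\mathbb E[Z^2\mid z]$.

**Lemma 3** (Preliminaries for Proposition 2). Let $\|x-\hat x\|\le\rho$. Let $r$ have density $\phi$, let $u$ be independent and uniform on $\mathbb S$, and put $\bar\chi=\chi(\|x+ru-\hat x\|-r)$.

(i) We have $0\le\omega\le3A$. For every bounded measurable $\varphi$,
$$\mathbb E[\omega(x,z)\varphi(z)]=\mathbb E[\bar\chi\,\varphi(x+ru)].$$

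(ii) $\mathbb P(\bar\chi\ne1)\le2\delta/n$.

(iii) $\mathbb E[V(x+ru)^2]\le C/n^2$.

*Proof.* (i) Where $\omega(x,z)>0$, the two radii in its definition satisfy $|r-1|\le w\le\frac14$ and $|\hat r-r|\le\frac1{4n}$. Hence $|\hat r-1|\le W$, and
$$(\hat r/r)^{n-1}\le(1+\tfrac1{3n})^n\le\tfrac32.$$
This gives $\omega\le3A$. On the sampling shell, $z$ has density $(2W|\mathbb S|\hat r^{n-1})^{-1}$, where $|\mathbb S|$ is the area of $\mathbb S$. Multiplying by $\omega$ gives $\chi(\hat r-r)\phi(r)/(|\mathbb S|r^{n-1})$. This is the cutoff times the density of $x+ru$.

(ii) Put $h=x-\hat x$. Then
$$r+h^\top u\le\|h+ru\|\le r+h^\top u+\frac{\|h\|^2}{2r},$$
and $\|h\|^2/(2r)\le\frac1{16n}$. Thus $\bar\chi\ne1$ implies $|h^\top u|>\frac1{16n}$. By Lemma 8(ii), this has probability at most $2\exp(-1/(512n\rho^2))=2\delta/n$.

(iii) Split $Z$ into the two evaluation errors, $F_i(z)-M_i$, and $M_i-F_i(z')$. Proposition 1 and Lemma 8(iii) give
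$$V(z)\le\frac Cn+\frac4m\sum_i(F_i(z)-M_i)^2.$$
Moreover, $|F_i(x+ru)-F_i(\hat x+u)|\le\rho+w\le1/\sqrt n$. Square the bound on $V$, and apply Jensen's inequality and Lemma 8(iii). ∎

The server's iterates depend on the samples in (4), so the error must be controlled uniformly in $x$.

**Proposition 2.** There is an absolute constant $C_1\ge1$ such that, with probability at least $1-\vartheta$,
$$\sup_{\|x-\hat x\|\le\rho}\|\hat g(x)-\nabla F^\eta(x)\|\le C_1\delta.$$

*Proof.* *Bias.* Fix $x$ in the ball and let $\bar Z(z)=\mathbb E[[Z]_B\mid z]$. By Lemma 3(i),
$$\mathbb E\hat g(x)=n\,\mathbb E[\bar\chi\,\bar Z(x+ru)\,u].$$
Proposition 1 and the inequality $|Z-[Z]_B|\le Z^2/B$ give
$$|\bar Z(z)-(F(z)-M)|\le2\delta/\sqrt n+V(z)/B.$$
At $z=x+ru$, the right side has $L^2$ norm at most $C\delta/\sqrt n$ by Lemma 3(iii). We now make three successive replacements in the formula for $\mathbb E\hat g(x)$.

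- Replacing $\bar Z$ by $F-M$ changes it by at most $C\delta$, by Lemma 8(i).
- Replacing $\bar\chi$ by $1$ changes it by at most $6\delta$, by Lemma 3(ii) and $|F(x+ru)-M|\le3$.
- Replacing $r$ by $1$ changes it by at most $\sqrt n\,w=\delta$, by Lemma 8(i).

The result is $n\mathbb E[(F(x+u)-M)u]=\nabla F^\eta(x)$. So the bias is at most $C\delta$.

*Concentration.* Fix a unit vector $e$, and let $X=n\,\omega(x,z)[Z]_B\,e^\top(z-x)/\|z-x\|$. For $k\ge2$, Lemma 3, the Cauchy–Schwarz inequality, and Lemma 8(i) yield

$$
\begin{aligned}
\mathbb E|X|^k&\le n^k(3A)^{k-1}B^{k-2}\,\mathbb E\big[V(x+ru)|e^\top u|^k\big]\\
&\le n^k(3A)^{k-1}B^{k-2}\cdot\frac Cn\cdot\frac{k!}{n^{k/2}}
=3C\,k!\,A\Big(\frac{3A}{\delta}\Big)^{k-2}.
\end{aligned}
$$

Since $\Lambda/N\le\delta^2/A$, Lemma 2(i) gives $|e^\top(\hat g(x)-\mathbb E\hat g(x))|\le C\delta$ with probability at least $1-2e^{-\Lambda}$.

*Uniformity.* Take a $(\delta^4/n^2)$-net of the ball with at most $(3n^2/\delta^4)^n$ points, and a $\frac12$-net of $\mathbb S$ with at most $5^n$ points. By a union bound and the choice of $\Lambda$, with probability at least $1-\vartheta$ we have $\|\hat g-\nabla F^\eta\|\le C\delta$ on the first net.

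The map $x\mapsto\omega(x,z)(z-x)/\|z-x\|$ has Lipschitz constant at most $CA(1/w+n)\le Cn/\delta^2$. This follows by differentiating its factors on the support described in the proof of Lemma 3(i). Hence $\hat g$ is $Cn^2/\delta^3$-Lipschitz. As $\nabla F^\eta$ is $\sqrt n$-Lipschitz, the bound extends from the net to the ball. ∎

We can now state the guarantees for Algorithm 1.

**Theorem 1** (Complexity of RW-HFL). Let Assumption 1 hold, and let $0<\epsilon\le L^2$.

(i) **[Error bound]** The output of Algorithm 1 satisfies (2).

(ii) **[Communication complexity]** The number of rounds never exceeds
$$\bar R=\mathcal O\Big(1+\frac{\Delta}{\eta\sqrt\epsilon}\sqrt{n\ln(nL/\sqrt\epsilon)}\Big).$$

(iii) **[Iteration complexity of client $i$]** The number $K_i$ of local steps satisfies
$$\mathbb EK_i=\tilde{\mathcal O}\Big(\frac{\bar R}{m}\Big(1+\frac{L}{\sqrt{n\epsilon}}\Big)\frac{n^2s^2}{\eta^2\epsilon}\Big).$$
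In particular, if $\Delta\ge\eta\sqrt{\epsilon/n}$, then
$$\mathbb EK_i=\tilde{\mathcal O}\Big(\frac{s^2\Delta}{m\eta^3}\Big(\frac{n^{5/2}}{\epsilon^{3/2}}+\frac{n^2L}{\epsilon^2}\Big)\Big).$$

(iv) **[Traffic and server samples]** Each round exchanges $\tilde{\mathcal O}\big((1+L/\sqrt{n\epsilon})\,nL^2/\epsilon\big)$ vectors of $\mathbb R^n$, summed over all clients. The number of server samples is
$$\tilde{\mathcal O}\Big(\Big(1+\frac{(L_1+\sqrt nL/\eta)\Delta}{\epsilon}\Big)\Big(1+\frac{\sigma^2}{\epsilon}\Big)\Big).$$

*Proof.* (i) Apply Proposition 2 and Lemma 2(ii) conditionally on the past. There are at most $S$ rounds and $S$ server estimates. So with probability at least $1-2S\vartheta$, every computed $g$ satisfies $\|g-\nabla f^\eta(x)\|\le\tau/8$.

The function $f^\eta$ is $\bar L$-smooth. On this event, each execution of step 4 therefore decreases $f^\eta$ by at least
$$\gamma\Big(\frac\tau2-\frac\tau8\Big)-\frac{\bar L\gamma^2}2\ge\frac{\gamma\tau}4.$$
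Since $S\gamma\tau/4>\Delta$, the algorithm must return in step 3. At that point $\|\nabla f^\eta(x_{\rm out})\|\le5\tau/8$.

It remains to bound the gradient on the failure event. Smoothness gives $\|\nabla f^\eta(x_0)\|\le\sqrt{2\bar L\Delta}$, and then, for every $x$,
$$\|\nabla f^\eta(x)\|^2\le2\bar L\big(f^\eta(x)-\inf f^\eta\big)\le\big(\sqrt{2\bar L\Delta}+\bar L\|x-x_0\|\big)^2.$$
As $\|x_{\rm out}-x_0\|\le\gamma S$, we always have $\|\nabla f^\eta(x_{\rm out})\|\le\tau S/2$. Hence
$$\mathbb E\|\nabla f^\eta(x_{\rm out})\|^2\le\frac{25}{64}\tau^2+2S\vartheta\cdot\frac{\tau^2S^2}4\le\tau^2.$$

(ii) More than $\rho/\gamma$ moves separate consecutive rounds, and at most $S-1$ moves precede the last round. So there are at most $1+(S-1)\gamma/\rho\le1+4\Delta/(\rho\tau)$ rounds.

(iii) Given the past, a round costs client $i$ at most $2N(J+1)H/m$ steps in expectation. Here $N=\tilde{\mathcal O}\big((1+1/(\sqrt n\tau))\,n/\tau^2\big)$. Also $H=\mathcal O(Jns^2)$, because $ns^2\ge1$.

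(iv) A round exchanges at most $8N$ vectors, and the server applies Lemma 2(ii) at most $S$ times.

Undoing (3) gives the stated bounds. ∎

**Remark 2.** A round of RW-HFL can carry more data than a round of ZO-HFL, but the bound on total traffic is smaller. It is $\tilde{\mathcal O}(\eta^{-1}(n^{3/2}\epsilon^{-3/2}+n\epsilon^{-2}))$ vectors, compared with $\mathcal O(mn^4\eta^{-4}\epsilon^{-2})$.

If clients can evaluate $f_2$, they may instead draw and store their own samples, and return their part of (4) at each server step. Messages then have size $\mathcal O(n)$, as in [1]. The local work is unchanged, and the number of rounds is at most $S=\mathcal O(1+(L_1+\sqrt nL/\eta)\Delta/\epsilon)$.

## IV. Lower Complexity Bounds

We show that parts (ii) and (iii) of Theorem 1 are nearly optimal in the following model.

**Definition 1.** An *$R$-round protocol* runs server phase $0$, followed by client phase $r$ and server phase $r$ for $r=1,\dots,R$. It then outputs a point. In a server phase it may query $(f_1(x),\nabla f_1(x))$ exactly. In a client phase it may query $\nabla_y\tilde h_i(x,y,\zeta)$ for any $i,x,y$, with a fresh unobserved $\zeta$. Queries may be randomized and may depend on all earlier answers. The function $f_2$ and the sets $Y_i$ are known.

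The model allows messages of unlimited size and free communication among clients.

In our hard instance, $f_1$ has a narrow descending tube that is interrupted by $T$ gates. Each gate opens in a hidden direction, and the clients' penalty pushes in that direction. Passing a gate reveals where the tube continues.

We use normalized units and $x_0=0$. For suitable absolute constants, assume

$$
\tau\le2^{-18},\qquad \Delta\ge C\tau,\qquad s\ge n^{-1/2},\qquad n\Delta/\tau^2\le Q\le e^{cn},\tag{5}
$$

where $Q$ will bound the number of queries. In particular, $Q$ and $n$ exceed large absolute constants. Put $G=2^{13}\tau\le\frac1{32}$.

Write $x=(t,p,q)$, where $t\in\mathbb R$ and the blocks $p,q$ each have dimension at least $n/3$. Let $\Psi(a)=3a^2-2a^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right, so that $0\le\Psi'\le\frac32$. Given a length $d$, set

$$
T=\Big\lfloor\frac{\Delta}{200Gd}\Big\rfloor,\qquad t_j=10(j+1)d\quad(0\le j\le T).
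$$

Draw independent uniform unit vectors $k_1,\dots,k_T$ in the $p$-block and $\theta_0,\dots,\theta_T$ in the $q$-block. We use three choices of parameters $\alpha,\beta,d$ and windows $\psi_1,\dots,\psi_T$.

**(a) Hidden slabs.** Take $\alpha=\sqrt{18\ln Q/n}$, $d=\beta=20\alpha$, and
$$\psi_j(x)=\Psi\Big(4-\frac{|t-t_j|}d\Big)\,\Psi\Big(\frac{\max\{\theta_{j-1}^\top q,\theta_j^\top q\}}{\alpha}-\|q\|\Big).$$

**(b) Slabs.** Take $\alpha=2^{-12}$, $d=\beta=2/\sqrt n$, and $\psi_j(x)=\Psi(4-|t-t_j|/d)$.

**(c) Shells.** Take $\alpha=2^{-12}$, $d=18G$, $\beta=d/(4\sqrt n)$, and $\psi_j(x)=\Psi(4-|\ell(x)-t_j|/d)$, where
$$\ell(x)=t-\sqrt{\max\{1-\|p\|^2-\|q\|^2,\ 1/(4n)\}}.$$

In every case, (5) gives $\alpha\le2^{-12}$, $\beta\le d\le1$, and $\Delta/(400Gd)\le T\le Q$.

*Clients.* Define

$$
F(x)=-\frac{G}{\sqrt n}\sum_{j=1}^T\psi_j(x)\,[\sqrt n\,k_j^\top p]_1.\tag{6}
$$

Let $e_1$ be the first coordinate vector. Every client has $Y_i(x)=\mathbb B$, initial point $0$, and
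$$\tilde h_i(x,y,\zeta)=\tfrac12\|y-(F(x)+\zeta)e_1\|^2,\qquad\zeta\sim\mathcal N(0,s^2/8).$$
With $f_2(x,y)=e_1^\top y$, we get $F_i=F$. A client query is equivalent to observing $F(x)+\zeta$.

*Server.* Put $\kappa=8\sqrt n/\tau$, $\nu=\tau/\kappa$, and $\theta_{-1}=0$. The center and profile of the tube are

$$
\Gamma(t)=\beta\sum_{j=0}^T\Psi\Big(\frac{t-t_j+d}{2d}\Big)(\theta_j-\theta_{j-1}),\qquad b(t,q)=\Big(1-\frac{64\|q-\Gamma(t)\|^2}{\beta^2}\Big)_+^2.
$$

Note that $\|\Gamma\|\le\beta$ and $\|\Gamma'\|\le\frac32$. The gates and the resulting mask are

$$
\pi_j(p)=\Psi\Big(\frac{k_j^\top p-\alpha\sqrt{\nu^2+\|p\|^2}}{\nu}\Big),\qquad
\mathcal M(t,p)=1-\sum_{j=1}^T\Psi\Big(2-\frac{|t-t_j|}d\Big)(1-\pi_j(p)).
$$

The depth of the tube is
$$\Theta(t)=Gd+3G\int_{-\infty}^t\Psi\Big(2+\frac ad\Big)\Psi\Big(4+\frac{t_T-a}d\Big)\,\mathrm da.$$
Thus $0\le\Theta'\le3G$, with $\Theta'=3G$ on $[-d,t_T+3d]$. With $U(t)=G\sqrt{d^2+t^2}$, let

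$$
f_1(x)=U(t)+\frac\kappa2\|p\|^2+\frac{G}{20\beta}\|q\|^2-\Theta(t)\,b(t,q)\,\mathcal M(t,p).\tag{7}
$$

We say that $x$ *hits* $k_j$ if $k_j^\top p>\alpha\|p\|$, and that it *hits* $\theta_j$ if $\theta_j^\top q>\alpha\|q\|$. By Lemma 8(ii), a point independent of one of these vectors hits it with probability at most $e^{-n\alpha^2/6}$.

Let $\mathcal G$ be the event that all inner products between distinct hidden vectors of the same block have absolute value at most $2^{-10}$. Lemma 8(ii) and (5) give $\mathbb P(\mathcal G)\ge0.99$.

**Lemma 4.** The following hold in all three cases.

(i) If $b(t,q)>0$, then $\|q\|\le9\beta/8$. If also $\mathcal G$ holds and $t\ge t_0+d$, then some $\theta_l$ with positive weight in $\Gamma(t)$ satisfies $\theta_l^\top q\ge\beta/4$. In particular, this $\theta_l$ is hit.

(ii) The $\psi_j$ take values in $[0,1]$, have disjoint supports, depend on $p$ only through $\|p\|$, and are $\sqrt n/(4G)$-Lipschitz.

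(iii) Suppose that $\mathcal G$ holds, $j\ge1$, $|t-t_j|\le2d$, and $b(t,q)>0$. For $v=(v_t,v_p,v_q)$ uniform on $\mathbb S$,
$$\mathbb P\big(\psi_j((t,0,q)+v)=1\big)\ge\tfrac14.$$

*Proof.* (i) We have $\|q-\Gamma(t)\|<\beta/8$. For $t\ge t_0+d$, the vector $\Gamma(t)/\beta$ is a convex combination of two consecutive $\theta_l$, so on $\mathcal G$ its squared norm is at least $\frac38$. Hence $q^\top\Gamma(t)/\beta\ge\frac38\beta-\frac18\beta=\beta/4$.

(ii) Only the Lipschitz bound needs checking. In cases (a) and (b), the constant is at most $4\sqrt n$. In case (c), $\ell$ is $3\sqrt n$-Lipschitz, so the constant is at most $9\sqrt n/(2d)=\sqrt n/(4G)$.

(iii) In case (a), take $l\in\{j-1,j\}$ from (i), so that $\theta_l^\top q\ge5\alpha$. Since $\|q+v_q\|\le2$, it suffices that $|v_t|\le d$ and $\theta_l^\top v_q\ge-\alpha$. This fails with probability at most $3e^{-n\alpha^2/2}<\frac34$.

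In case (b), it suffices that $|v_t|\le d$. This has probability at least $\frac34$ by Chebyshev's inequality.

In case (c), Lemma 8(ii) gives $v_t\ge1/(2\sqrt n)$ with probability at least $\frac14$. On this event, $\ell((t,0,0)+v)=t$. The shift by $q$ changes $\ell$ by at most $3\sqrt n\cdot9\beta/8\le d$. ∎

**Lemma 5.** (i) Every realization satisfies Assumption 1 with $L=1$, $L_yD\le s$, $\sigma=0$, gap at most $\Delta$, and $L_1\le Cn\Delta/\tau^4$.

(ii) For all $t,q$, we have $\nabla_{t,q}F^\eta(t,0,q)=0$ and $\|\nabla_pF^\eta(t,0,q)\|\le G$. Under the hypotheses of Lemma 4(iii), we also have $-k_j^\top\nabla_pF^\eta(t,0,q)\ge8\tau$.

*Proof.* (i) Each term of (6), including the prefactor, is $(\frac14+G)$-Lipschitz. At most two terms contribute to any difference $F(x)-F(x')$, so $F$ is $1$-Lipschitz. Since $|F|\le G/\sqrt n\le s/2$, we have $L_yD\le s$.

The function $F$ is odd in $p$, so $F^\eta(t,0,q)=0$. Hence $f^\eta(0)=U(0)-\Theta(0)\le0$. Also $\Theta\le Gd(30T+49)\le\Delta/2$, which gives $f^\eta\ge-\Delta/2-G\ge-\Delta$.

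Finally, $\nu\le\beta\le d$. Each of $\Theta/\Delta$, $b$, and $\mathcal M$ is bounded by $1$, and has a gradient that is bounded by $C/\nu$ and is $C/\nu^2$-Lipschitz. The other terms of (7) have curvature at most $\Delta/\nu^2$. Thus $\nabla f_1$ is Lipschitz with constant $C\Delta/\nu^2\le Cn\Delta/\tau^4$.

(ii) The first claim follows from $F^\eta(t,0,q)=0$. Let $X$ be $\sqrt n$ times the first coordinate of $v_p$. By Lemma 8(iv) and rotational symmetry in the $p$-block,
$$\nabla_pF^\eta(t,0,q)=-G\sum_lc_lk_l,\qquad c_l=\mathbb E\big[\psi_l((t,0,q)+v)\,X[X]_1\big]\ge0.$$
Disjointness of the supports gives $\sum_lc_l\le\mathbb EX^2=1$, which proves the norm bound.

Lemma 8(ii) gives $\mathbb P(|X|<\frac18)\le\frac18$. So Lemma 4(iii) yields $c_j\ge(\frac14-\frac18)/64=2^{-9}$. On $\mathcal G$, it follows that $-k_j^\top\nabla_pF^\eta\ge G(2^{-9}-2^{-10})=8\tau$. ∎

Next, we locate all approximately stationary points.

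**Lemma 6.** On $\mathcal G$, every $x$ with $\|\nabla f^\eta(x)\|\le2\tau$ hits $\theta_T$.

*Proof.* *Step 1: any gate that acts at $x$ is fully open.* Put $g=\nabla_pf_1(x)$, so that $\|g\|\le1+2\tau\le2$. Suppose that $b(t,q)>0$ and $|t-t_j|\le2d$ for some $j\ge1$. Differentiating (7) gives, for some $\lambda\ge0$,
$$g+\lambda k_j=\Big(\kappa+\frac{\lambda\alpha}{\sqrt{\nu^2+\|p\|^2}}\Big)p.$$
So $p$ is a positive multiple of $g+\lambda k_j$, and
$$\kappa\|p\|\le2+\lambda,\qquad \kappa\,k_j^\top p\ge k_j^\top g+(1-\alpha)\lambda.$$

If $\lambda\ge6$, these facts give $k_j^\top p\ge\|p\|/2$ and $\kappa k_j^\top p\ge3$.

If $\lambda<6$, then $\|p\|\le\tau/\sqrt n$. Since $\nabla F^\eta$ is $\sqrt n$-Lipschitz, $\|g+\nabla_pF^\eta(t,0,q)\|\le3\tau$. Lemma 5(ii) then gives $k_j^\top g\ge5\tau$ and $\|g\|\le G+3\tau$, so $k_j^\top g\ge2^{-11}\|g\|$.

In both cases, $k_j^\top p\ge2^{-11}\|p\|$ and $k_j^\top p\ge5\nu$. Therefore
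$$k_j^\top p-\alpha\sqrt{\nu^2+\|p\|^2}\ge\tfrac12k_j^\top p-\alpha\nu\ge2\nu.$$
It follows that $\mathcal M=1$ and $\nabla\mathcal M=0$ at $x$. These two identities also hold if $t$ is not within $2d$ of any $t_j$ with $j\ge1$. If $b(t,q)=0$, then $\nabla b(t,q)=0$. So in every case, $\nabla(\Theta b\mathcal M)=\nabla(\Theta b)$ at $x$.

In particular, $g=\kappa p$. Thus $\|p\|\le\tau/\sqrt n$, and Lemma 5(ii) gives $\|\nabla_{t,q}F^\eta(x)\|\le\tau$. Since $3\tau\le G/1000$, we obtain

$$
\Big\|\frac{G}{10\beta}q-\Theta\nabla_qb\Big\|\le\frac G{1000},\qquad
\big|U'-\Theta'b+\Theta\nabla_qb^\top\Gamma'\big|\le\frac G{1000}.\tag{8}
$$

*Step 2: $x$ lies at the end of the tube.* The first inequality in (8) and Lemma 4(i) give $\Theta\|\nabla_qb\|\le G/8$. The second then gives

$$
|U'(t)-\Theta'(t)\,b(t,q)|\le G/5.\tag{9}
$$

Let $a=8\|q-\Gamma(t)\|/\beta$. If $a\le1$, then $\|\nabla_qb\|=32a(1-a^2)/\beta$, and $\Theta\ge G\beta$ gives $a(1-a^2)\le1/256$. Hence either $b\le0.01$ or $b\ge0.99$.

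Suppose that $b\le0.01$. Then (9) gives $|U'(t)|\le0.23G$, so $|t|<d$ and $\Gamma(t)=0$. Now $-\nabla_qb$ is a nonnegative multiple of $q$, and (8) yields $\|q\|\le\beta/100$. This forces $b>0.9$, a contradiction.

Thus $b\ge0.99$. For $t\le-d$, we have $U'-\Theta'b\le-G/\sqrt2$. For $-d\le t\le t_T+3d$, we have $U'-\Theta'b\le-1.97G$. By (9), therefore, $t>t_T+3d$, and so $\Gamma(t)=\beta\theta_T$. Lemma 4(i) completes the proof. ∎

For $1\le j\le T$, define $f_1^{[j]}$ from (7) by replacing $\pi_j$ with $0$ and deleting the last term on $\{t\ge t_j-d\}$. This function is continuously differentiable. It depends only on $k_1,\dots,k_{j-1}$ and $\theta_0,\dots,\theta_{j-1}$.

**Lemma 7.** On $\mathcal G$, the functions $f_1$ and $f_1^{[j]}$ have the same value and gradient at every $x$ that hits none of $k_j,\theta_j,\dots,\theta_T$.

*Proof.* Since $k_j$ is not hit, $\pi_j$ vanishes in a neighborhood of $x$. In that neighborhood, $\mathcal M=0$ whenever $|t-t_j|\le d$. So if $t<t_j+d$, the two functions agree near $x$.

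If $t\ge t_j+d$, only $\theta_j,\dots,\theta_T$ can have positive weight in $\Gamma(t)$. Lemma 4(i) then gives $b(t,q)=0$. The last term of (7) and its gradient both vanish. ∎

We now present the lower bounds.

**Theorem 2** (Lower bounds for problem (1)). There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, and suppose that
$$\epsilon\le cL^2,\qquad \Delta\ge C\eta\sqrt\epsilon,\qquad s\ge\frac{L\eta}{\sqrt n},\qquad \frac{nL\Delta}{\eta\epsilon}\le Q\le e^{cn}.$$
Consider the instances satisfying Assumption 1 with these $L$ and $\Delta$, with $L_yD\le s$, and with $L_1=CnL^4\Delta/(\eta\epsilon)^2$. Let an $R$-round protocol make at most $Q$ queries and attain (2) on every such instance.

(i) **[Rounds]** We have
$$R\ge\frac{c\,\Delta}{\eta\sqrt\epsilon}\sqrt{\frac{n}{\ln Q}}.$$

(ii) **[Local steps]** If the expected total number of client queries is at most $K$ on every such instance, then, whatever the value of $R$,
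$$K\ge\frac{c\,s^2\Delta}{\eta^3}\Big(\frac{n^{5/2}}{\epsilon^{3/2}}+\frac{n^2L}{\epsilon^2}\Big).$$

*Proof.* After normalization, (5) holds. Run the protocol on the random instance above. In each part, we assume that the bound fails. We then show that, with probability above $\frac12$, the event $\mathcal G$ holds and the output does not hit $\theta_T$. By Lemma 6, the squared gradient norm at the output then has mean above $2\tau^2$, so (2) fails on some instance.

The auxiliary runs below share the random seed and noise variables of the real run. They are stopped if they would exceed $Q$ queries. We count the output as one more query in the last server phase.

(i) Use case (a), and suppose that $R<T$. Obtain $F^{[r]}$ from (6) by deleting the terms with $j>r$ and replacing $\theta_r$ with $0$ in $\psi_r$. This function depends only on $k_1,\dots,k_r$ and $\theta_0,\dots,\theta_{r-1}$. It agrees with $F$ at every point that hits none of $\theta_r,\dots,\theta_T$.

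In the auxiliary run, answer client phase $r$ using $F^{[r]}$ and server phase $r$ using $f_1^{[r+1]}$. In this run:

- the queries of client phase $r$ are independent of $\theta_r,\dots,\theta_T$;
- the queries of server phase $r$ are independent of $k_{r+1},\theta_{r+1},\dots,\theta_T$.

The probability that some query hits a vector listed for its phase is therefore at most
$$(Q+1)(T+1)e^{-n\alpha^2/6}\le4/Q\le0.01.$$
If there is no such hit and $\mathcal G$ holds, Lemma 7 and induction over the queries show that the two runs coincide. Their output does not hit $\theta_T$. This has probability at least $0.98$, a contradiction. Hence $R\ge T\ge\Delta/(8000G\alpha)$, which is the claimed bound.

(ii) Use case (b) or (c), in which the windows are deterministic. Let $N_j$ count the client queries of the real run that lie in $\{\psi_j>0\}$. These sets are disjoint, so some fixed $j$ has $\mathbb EN_j\le K/T$. With $\bar N=\lfloor10K/T\rfloor$, Markov's inequality gives $\mathbb P(N_j>\bar N)\le0.1$.

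Consider two auxiliary runs. Both answer all server queries using $f_1^{[j]}$, and both stop just before an $(\bar N+1)$st client query in $\{\psi_j>0\}$. Run 1 answers client queries using $F$. Run 0 uses $F$ with its $j$th term deleted. Let $\mathbb P_1$ and $\mathbb P_0$ be the corresponding joint laws of the hidden vectors, the seed, and the transcript.

Given the hidden vectors, the seed, and the past, the two answer distributions differ only at client queries in $\{\psi_j>0\}$. There they are Gaussians with variance $s^2/8$, whose means differ by at most $G/\sqrt n$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{4\bar NG^2}{ns^2}.$$

Let $\mathcal H$ be the event that some server query hits one of $k_j,\theta_j,\dots,\theta_T$. Run 0 is independent of these vectors. So, by (5),
$$\mathbb P_0(\mathcal H)\le4Q^2e^{-n\alpha^2/6}\le e^{-n\alpha^2/12}.$$
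The data-processing inequality, applied to the indicator of $\mathcal H$, yields
$$\mathbb P_1(\mathcal H)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ln2}{\ln(1/\mathbb P_0(\mathcal H))}\le\frac{12}{n\alpha^2}\Big(\frac{40KG^2}{Tns^2}+\ln2\Big).$$
Here $\alpha=2^{-12}$ and $n$ is large. So there is an absolute $c'>0$ such that $K\le c'Tn^2s^2/G^2$ implies $\mathbb P_1(\mathcal H)\le0.1$.

Suppose that $\mathcal G$ holds, that $N_j\le\bar N$ in the real run, and that $\mathcal H$ does not occur in run 1. By Lemma 7 and induction over the queries, the real run and run 1 coincide, and their output does not hit $\theta_T$. If $K\le c'Tn^2s^2/G^2$, this has probability at least $0.79$, a contradiction. Therefore
$$K>\frac{c'Tn^2s^2}{G^2}\ge\frac{c\,n^2s^2\Delta}{\tau^3d}.$$
Case (b) has $d=2/\sqrt n$, and case (c) has $d=18\cdot2^{13}\tau$. Averaging the two bounds and undoing (3) proves the claim. ∎

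**Remark 3.** On every run, RW-HFL makes a number of queries polynomial in $n$ and the normalized parameters. Theorem 2 therefore applies to it once $n$ exceeds a constant times the logarithm of those parameters, and the two theorems then match up to logarithmic factors.

The hard instances also satisfy the two conditions of [1, Assumption 1] that we did not use, namely Lipschitz continuity of $f_2$ and $\nabla_yh_i$ in $x$. The large value of $L_1$ does not affect the comparison, because the rounds in Theorem 1 do not depend on $L_1$ and the local steps depend on it only logarithmically.

## V. Concluding Remarks

One method attains both the near-optimal number of rounds and the near-optimal local work for problem (1) under criterion (2). The local work scales as $\epsilon^{-3/2}$ when $\epsilon\ge L^2/n$, and as $\epsilon^{-2}$ below that threshold. The change occurs because, at high accuracy, the smoothed gradients at nearby points depend on nearly disjoint shells.

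The optimality claim is limited to the setting of Theorem 2. We do not determine the complexity for small $L_1$, for lower-level noise below $L\eta/\sqrt n$, or for protocols that reuse a data sample at several points. Numerical evaluation is also left open.

## VI. Appendix

**Lemma 8** (Facts about the sphere). Let $v$ be uniform on $\mathbb S$, let $e$ be a unit vector, and let $h:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz.

(i) For every square-integrable scalar $X$, we have $\|\mathbb E[Xv]\|\le(\mathbb EX^2/n)^{1/2}$. For integers $k\ge1$, we have $\mathbb E(e^\top v)^{2k}\le(k!)^2/n^k$.

(ii) For $a\ge0$, we have $\mathbb P(e^\top v\ge a)\le\exp(-na^2/2)$. If $n\ge3$, the density of $\sqrt n\,e^\top v$ is at most $\frac12$.

(iii) $\mathbb E|h(v)-\mathbb Eh(v)|^4\le C/n^2$.

(iv) For $\eta=1$, the smoothing $h^\eta$ is $1$-Lipschitz and $\nabla h^\eta(x)=n\mathbb E[h(x+v)v]$. This gradient is $\sqrt n$-Lipschitz.

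*Proof.* (i) The first claim follows from the Cauchy–Schwarz inequality and $\mathbb E(e^\top v)^2=1/n$. The second follows from
$$\mathbb E(e^\top v)^{2k}=\prod_{j=1}^k\frac{2j-1}{n+2j-2}$$
and $2j-1\le j^2$.

(ii) The first claim is the spherical cap bound [19, Lemma 2.2]. The density is largest at zero. With $\Gamma$ denoting Euler's gamma function, its value there is $\Gamma(\frac n2)/(\sqrt{n\pi}\,\Gamma(\frac{n-1}2))\le1/\sqrt{2\pi}$.

(iii) Integrate Lévy's inequality $\mathbb P(|h(v)-\mathbb Eh(v)|\ge a)\le2\sqrt{2\pi}\exp(-na^2/8)$; see [1, Lemma 2].

(iv) The first two claims are in [2, Lemma 1]. For the last, apply (i) with $X=h(x+v)-h(x'+v)$. ∎
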